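\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{The Least Lipschitz Constant in Tseng Algorithm\\ and a Sharp Dimension-Free Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tseng algorithm needs monotonicity only for the sum of its two operators, so a gradient may be moved from the forward step into the backward step. We determine how far this can reduce the Lipschitz constant in the worst case. Let $F$ be a $C^1$ operator on a Hilbert space, and suppose that the skew part of its Jacobian is bounded by $\omega$ and $M$-Lipschitz continuous. On a ball of radius $R\ge\omega/M$, we prove that $F$ is a gradient plus an operator with Lipschitz constant at most $\omega\big(\frac8\pi\ln\frac{MR}{\omega}+16\big)$. Neither the dimension nor the Lipschitz constant of $F$ enters, and the factor $8/\pi$ is optimal. For a general modulus of continuity $m\le 2\omega$, the exact order is $\omega+\int_0^R m(t)\,dt/t$. If both parts have to be monotone, there may be no reduction at all.
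\end{abstract}

\section{Introduction}
Variational inequalities, saddle point problems and monotone games lead to the inclusion
\begin{equation}\label{main}
0\in\partial\varphi(x)+F(x),
\end{equation}
where $H$ is a real Hilbert space, $\varphi:H\to\R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, and $F:H\to H$ is monotone. After writing $\partial\varphi+F=A+B$ with an $L$-Lipschitz continuous $B$, one can apply Tseng algorithm \cite{Tseng}
\begin{equation}\label{tseng}
\begin{cases}
y_k=J_{\gamma A}(x_k-\gamma Bx_k),\\
x_{k+1}=y_k+\gamma(Bx_k-By_k),
\end{cases}
\end{equation}
where $J_{\gamma A}=(Id+\gamma A)^{-1}$ and $0<\gamma<1/L$. Le, Tran, Pham and Vo \cite{LTPV} proved convergence when only $A+B$ is maximally monotone; the underlying inequality is that of the hybrid proximal extragradient method \cite{SS}. They used this freedom to put a stiff part of $F$ into $A$, leaving a small non-monotone $B$. In each of their examples the part moved is the gradient of a quadratic function, so the backward step remains a convex minimization.

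We ask how small $L$ can be made when an arbitrary gradient may be moved. With $\Omega_R$ the open ball of radius $R$ centered at $0$, the quantity in question is
\begin{equation}\label{ell}
\ell_R(F):=\inf\big\{\Lip(F-\nabla f;\Omega_R):\ f\in C^1(\Omega_R)\big\}.
\end{equation}
Subtracting a gradient does not change the skew part of the Jacobian,
\[
W(x):=\tfrac12\big(DF(x)-DF(x)^*\big),
\]
so $\ell_R(F)\ge\sup_{\Omega_R}\|W\|$. For linear $F$ this is an equality. In general a bound $\|W\|\le\omega$ does not control $\ell_R(F)$, even in the plane. The reason is that some bounded functions are not the divergence, or equivalently the curl, of a Lipschitz field \cite{McMullen,Preiss} (see also \cite{Ornstein}). Some regularity of $W$ is therefore needed.

Suppose that $W$ is also $M$-Lipschitz continuous and that $\kappa:=MR/\omega\ge1$. Three decompositions are classical. The Asplund decomposition \cite{Asplund,BW}, studied recently in \cite{LRY,Shugart}, keeps both parts monotone, and it may leave the Lipschitz constant unchanged. The radial potential of the Poincar\'e lemma gives $\ell_R(F)\le\omega(1+\frac23\kappa)$, which is dimension-free but linear in $\kappa$. The Helmholtz decomposition in $\R^n$, with estimates of Dini or Beale--Kato--Majda type \cite{BKM,Burch}, gives $C_n\,\omega(1+\ln\kappa)$, and its remainder can have Lipschitz constant of order $\sqrt n$ while $\omega$ and $\kappa$ stay fixed. Examples of these three losses are given in Section \ref{sec4}.

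We prove that in every Hilbert space
\[
\ell_R(F)\le\omega\Big(\frac8\pi\ln\kappa+16\Big),
\]
and that $8/\pi$ cannot be replaced by a smaller number, whatever the additive constant. We also find the worst case of $\ell_R(F)$, up to absolute constants, for every concave modulus of continuity of $W$. To our knowledge, both the dimension-free logarithmic estimate and its sharp constant are new. As a consequence, \eqref{main} admits a splitting for which the backward steps are strongly convex minimizations and the step-size does not depend on the dimension or on the Lipschitz constant of $F$.

The proof uses several ideas from other areas. Markov chains appear as dual objects for Lipschitz problems in the work of Ball \cite{Ball}, and Hessian bounds are put in duality with pairs of martingale couplings in \cite{BB}. We control our chain by a forward and a backward martingale, following \cite{LZ,NPSS}, and we fill its path by a harmonic surface using the energy formula of Douglas \cite{Douglas}.

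Section \ref{sec2} contains the notation and two lemmas. The upper bound, the lower bounds and the application to \eqref{tseng} are in Section \ref{sec3}. Section \ref{sec4} compares the result with the classical decompositions, and Section \ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}
Throughout, $F:H\to H$ is continuously Fr\'echet differentiable, $W$ is the skew part of $DF$, and linear maps carry the operator norm. A \emph{modulus} is a continuous, concave, nondecreasing function $m:[0,\infty)\to[0,\infty)$ with $m(0)=0$. We define the work of $F$ along a segment and its circulation around a triangle by
\[
\Gamma(x,y):=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt=-\Gamma(y,x),
\]
\[
c(x;a,b):=\Gamma(x,x+a)+\Gamma(x+a,x+a+b)-\Gamma(x,x+a+b).
\]
Green's formula gives
\begin{equation}\label{green}
c(x;a,b)=2\int_0^1\!\!\int_0^s\langle W(x+sa+tb)a,b\rangle\,dt\,ds.
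\end{equation}
In particular, $|c(x;a,b)|\le\omega\|a\|\|b\|$ if $\|W\|\le\omega$ on $H$. For $x\pm h\in\Omega_R$ we put
\[
d_{x,h}:=\delta_{x+h}+\delta_{x-h}-2\delta_x,\qquad Q(x,h):=\Gamma(x,x+h)+\Gamma(x,x-h),
\]
where $\delta_x$ is the Dirac mass at $x$. The first lemma reduces the construction of a potential to an inequality for finite sums.

\begin{lemma}\label{dual}
Let $\|W\|\le\omega$ on $H$ and $K\ge0$. Suppose that every finite relation $\sum_i\lambda_id_{x_i,h_i}=0$, with $\lambda_i\in\R$ and $x_i\pm h_i\in\Omega_R$, satisfies
\begin{equation}\label{rel}
\Big|\sum_i\lambda_iQ(x_i,h_i)\Big|\le K\sum_i|\lambda_i|\,\|h_i\|^2.
\end{equation}
Then there is $f\in C^1(\Omega_R)$ such that $F-\nabla f$ is $(K+\omega)$-Lipschitz continuous on $\Omega_R$.
\end{lemma}
\begin{proof}
On the linear span of the measures $d_{x,h}$, define
\[
p(\mu):=\inf\Big\{\sum_i\big(\lambda_iQ(x_i,h_i)+K|\lambda_i|\|h_i\|^2\big):\ \mu=\sum_i\lambda_id_{x_i,h_i}\Big\}.
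\]
By \eqref{rel}, $p(0)=0$, so $p$ is finite and sublinear. The Hahn--Banach theorem gives a linear functional below $p$. Extend it linearly to all finitely supported measures on $\Omega_R$, and let $u(x)$ be its value at $\delta_x$. Evaluation at $\pm d_{x,h}$ gives
\begin{equation}\label{second}
|u(x+h)+u(x-h)-2u(x)-Q(x,h)|\le K\|h\|^2.
\end{equation}

We next remove a possibly discontinuous additive part of $u$. By \eqref{green} and \eqref{second}, the function $v:=u-u(0)-\Gamma(0,\cdot)$ satisfies
\begin{equation}\label{vsec}
|v(x+h)+v(x-h)-2v(x)|\le K\|h\|^2+2\omega\|x\|\|h\|.
\end{equation}
In particular $|v(x)-2v(x/2)|\le(K+2\omega)\|x\|^2/4$. Hence $w(x):=\lim_k2^kv(2^{-k}x)$ exists, and its second differences vanish by \eqref{vsec}. Thus $f:=u-u(0)-w$ satisfies \eqref{second}, and
\begin{equation}\label{origin}
|f(x)-\Gamma(0,x)|=|v(x)-w(x)|\le(K+2\omega)\|x\|^2/2.
\end{equation}

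Let $E\subset H$ be a finite-dimensional subspace with orthogonal projection $\Pi$. On $E\cap\Omega_R$, the function $f$ is bounded and $f+C\|\cdot\|^2$ is midpoint convex for some $C$, so $f$ is continuous there. Let $f_\epsilon$ and $F_\epsilon$ be mollifications in $E$ of $f$ and $\Pi F$. They satisfy \eqref{second} on $E\cap\Omega_{R-\epsilon}$, and letting $h\to0$ gives
\[
|\langle(DF_\epsilon-\nabla^2f_\epsilon)h,h\rangle|\le K\|h\|^2\qquad(h\in E).
\]
The skew part of $DF_\epsilon-\nabla^2f_\epsilon$ has norm at most $\omega$. Hence $F_\epsilon-\nabla f_\epsilon$ is $(K+\omega)$-Lipschitz continuous. Letting $\epsilon\to0$, we find that $f$ is $C^1$ on $E\cap\Omega_R$ and that $\Pi F-\nabla(f|_E)$ has the same Lipschitz bound. This map vanishes at $0$ by \eqref{origin}.

Since $E$ is arbitrary, $h\mapsto\langle F(x),h\rangle-f'(x;h)$ is a linear functional of norm at most $(K+\omega)\|x\|$. The vector $Bx$ representing it is a $(K+\omega)$-Lipschitz continuous function of $x$. So $f$ has the continuous G\^ateaux gradient $F-B$, and the lemma follows.
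\end{proof}

The second lemma bounds the mean work of $F$ along a stationary path that spreads at most diffusively.

\begin{lemma}\label{fill}
Let $\|W\|\le\omega$ on $H$. Let $(V_k)_{k\in\Z}$ be a stationary random sequence with values in a finite subset of $\Omega_R$. Suppose that $\E\|V_k-V_0\|^2\le D|k|$ for all $k$, where $0<D\le4R^2$. Then
\[
|\E\,\Gamma(V_0,V_1)|\le\frac{\omega D}{\pi}\Big(2+\ln\frac{4R^2}{D}\Big).
\]
\end{lemma}
\begin{proof}
The piecewise affine interpolation of the sequence is $\bar V(t)=\int_0^1V_{\lfloor t+s\rfloor}\,ds$. Let $\theta$ be uniform on $[0,1]$ and independent of the sequence. Then $V(t):=\bar V(t+\theta)$ is a stationary process, and for $h>0$
\begin{equation}\label{phi}
\phi(h):=\E\|V(h)-V(0)\|^2\le\min\{Dh^2,\ Dh,\ 4R^2\}.
\end{equation}
The first bound follows from $\E\|V'\|^2\le D$. The second follows from Jensen's inequality and $\int_0^1(\lfloor t+h+s\rfloor-\lfloor t+s\rfloor)\,ds=h$.

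By Bochner's theorem, $\E\langle V(t),V(0)\rangle=\int e^{it\xi}\mu(d\xi)$ for a finite positive measure $\mu$. Let $U(t,y)$, $y>0$, be the Poisson integral of $V$. The Poisson kernel has Fourier transform $e^{-y|\xi|}$, so
\[
\E\|U_t\|^2=\E\|U_y\|^2=\int\xi^2e^{-2y|\xi|}\mu(d\xi).
\]
Using $|\xi|=\frac2\pi\int_0^\infty(1-\cos h\xi)h^{-2}dh$ and \eqref{phi}, we obtain
\begin{equation}\label{energy}
\int_0^\infty\E\big(\|U_t\|^2+\|U_y\|^2\big)dy=\int|\xi|\,\mu(d\xi)=\frac1\pi\int_0^\infty\frac{\phi(h)}{h^2}dh\le\frac D\pi\Big(2+\ln\frac{4R^2}D\Big).
\end{equation}

The values of $U$ lie in a fixed compact convex set. Its derivatives have deterministic bounds when $y$ stays away from $0$. We may therefore take expectations in the identity
\[
\partial_y\langle F(U),U_t\rangle-\partial_t\langle F(U),U_y\rangle=2\langle W(U)U_y,U_t\rangle.
\]
The second term on the left has mean zero by stationarity. Hence $\Phi(y):=\E\langle F(U),U_t\rangle$ satisfies
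\[
|\Phi'(y)|\le\omega\,\E\big(\|U_t\|^2+\|U_y\|^2\big).
\]
Since $\|U_t\|\le R/y$, we have $\Phi(\infty)=0$. By dominated convergence, $\Phi(0+)=\E\langle F(V(0)),V'(0)\rangle=\E\,\Gamma(V_0,V_1)$. It remains to integrate in $y$ and use \eqref{energy}.
\end{proof}

\section{Main results}\label{sec3}
We work under the following assumptions.

\medskip
\noindent\textbf{Assumption 1:} There is $\omega>0$ such that $\|W(x)\|\le\omega$ for all $x\in H$.

\medskip
\noindent\textbf{Assumption 2:} There is a modulus $m$ such that $\|W(x)-W(y)\|\le m(\|x-y\|)$ for all $x,y\in H$.

\subsection{Upper Bound}
Monotonicity is not needed in this subsection.

\begin{theorem}\label{upper}
Let Assumptions 1, 2 hold, let $0<r\le R$, and suppose that
\begin{equation}\label{L}
L:=\frac8\pi\,\omega\ln\frac Rr+8\omega+17\int_0^r\frac{m(t)}t\,dt
\end{equation}
is finite. Then there is $f\in C^1(\Omega_R)$ such that $F-\nabla f$ is $L$-Lipschitz continuous on $\Omega_R$.
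\end{theorem}
\begin{proof}
By Lemma \ref{dual}, it suffices to prove \eqref{rel} with $K=L-\omega$. Fix a nonempty relation $\sum_i\lambda_id_{x_i,h_i}=0$ in which all $\lambda_i$ and $h_i$ are nonzero.

\emph{Step 1: equalizing the lengths.} For every integer $k\ge1$,
\[
d_{x,h}=\sum_{|j|<k}(k-|j|)\,d_{x+jh/k,\,h/k},\qquad\sum_{|j|<k}(k-|j|)\|h/k\|^2=\|h\|^2.
\]
The first identity also holds with $Q$ in place of $d$, since on a line $\Gamma$ is the increment of a primitive. Such a subdivision thus changes neither side of \eqref{rel}. Choose an integer $p\ge1$ with $s:=2^{-p/2}r\le\min_i\|h_i\|$, and subdivide the $i$-th term with $k=\lceil\|h_i\|/s\rceil$. After rescaling the coefficients, we may assume that
\[
s/2\le\|h_i\|\le s,\qquad\sum_i|\lambda_i|=1.
\]
Put $\sigma^2:=\frac12\sum_i|\lambda_i|\|h_i\|^2$ and $J:=\frac12\sum_i\lambda_iQ(x_i,h_i)$. Then $s^2/8\le\sigma^2\le s^2/2$, and we must show that $|J|\le K\sigma^2$.

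\emph{Step 2: a stationary Markov chain.} Draw an index $i$ with probability $|\lambda_i|$ and an independent uniform sign $\varepsilon$. Set
\[
X=x_i,\qquad Y^+=x_i+\varepsilon h_i\mathbf 1_{\{\lambda_i>0\}},\qquad Y^-=x_i+\varepsilon h_i\mathbf 1_{\{\lambda_i<0\}}.
\]
The laws of $Y^+$ and $Y^-$ differ by $\frac12\sum_i\lambda_id_{x_i,h_i}=0$. Since $\E[Y^\pm|X]=X$, the two numbers $\E\|Y^\pm-X\|^2=\E\|Y^\pm\|^2-\E\|X\|^2$ coincide, and so both equal $\sigma^2$. Moreover $J=\E\,\Gamma(X,Y^+)-\E\,\Gamma(X,Y^-)$.

The pairs $(X,Y^+)$ and $(X,Y^-)$ have the same marginals. Gluing them alternately gives a finite-state Markov chain $\dots,X_0,Y_0,X_1,Y_1,\dots$, stationary under $k\mapsto k+1$, such that
\[
(X_k,Y_k)\sim(X,Y^+),\qquad(X_{k+1},Y_k)\sim(X,Y^-).
\]
Let $\mathcal P_k$ and $\mathcal F_k$ be the $\sigma$-fields generated by the chain up to $X_k$ and from $X_k$ on, both including $X_k$. Put $a_k:=Y_k-X_k$ and $b_k:=Y_k-X_{k+1}$. These vectors have norm at most $s$, and the Markov property gives
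\[
\E[a_k|\mathcal P_k]=0,\qquad\E[b_k|\mathcal F_{k+1}]=0.
\]
Thus the $a_k$ are martingale differences, and the $b_k$ are martingale differences in reversed time. A sum of $N$ consecutive terms of either sequence has second moment $N\sigma^2$. As $a_k-b_k=X_{k+1}-X_k$, we get
\begin{equation}\label{diff}
\E\|X_N-X_0\|^2\le4N\sigma^2\qquad(N\ge1).
\end{equation}
For $i<j$ and $N\ge 1$, define
\[
Z_{i,j}:=X_i+\sum_{i\le k<j}a_k=X_j+\sum_{i\le k<j}b_k,\qquad
J_N:=\E\big[\Gamma(X_0,Z_{0,N})-\Gamma(X_N,Z_{0,N})\big].
\]
Note that $J_1=J$.

\emph{Step 3: the scales below $r$.} Let $x,a\in H$ and $\rho>0$, and let $\xi$ be a random vector with $\E\xi=0$ and $\E\|\xi\|^2\le\rho^2$. We claim that
\begin{equation}\label{cancel}
|\E\,c(x;a,\xi)|\le\|a\|\,\E\big[\|\xi\|m(\|\xi\|)\big]\le\|a\|\,\rho\,m(\rho).
\end{equation}
Indeed, dropping $tb$ from the argument of $W$ in \eqref{green} leaves a linear function of $b$, at the cost of an error at most $\|a\|\|b\|m(\|b\|)$. This proves the first inequality. For the second, concavity gives $c_0,c_1\ge0$ such that $m(t)\le c_0+c_1t$ for all $t$, with equality at $t=\rho$.

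Let $a',b'$ be the sums of $a_k,b_k$ over $0\le k<N$, and let $a'',b''$ be the sums over $N\le k<2N$. Then
\[
Z_{0,2N}=X_0+a'+a''=X_N+b'+a''=X_{2N}+b''+b'.
\]
Expanding the definition of $c$ and using stationarity, we find
\[
2J_N-J_{2N}=\E\big[c(X_0;a',a'')-c(X_N;b',a'')+c(X_N;a'',b')-c(X_{2N};b'',b')\big].
\]
Given $\mathcal P_N$, the vectors $X_0,X_N,a',b'$ are fixed, while $a''$ has mean zero and second moment at most $Ns^2$. Given $\mathcal F_N$, the vectors $X_N,X_{2N},a'',b''$ are fixed, while $b'$ has mean zero and second moment at most $Ns^2$. By \eqref{cancel}, each of the four terms has expectation at most $N\sigma s\,m(s\sqrt N)$ in absolute value. Since $s\le\sqrt8\,\sigma$,
\[
\Big|\frac{J_N}N-\frac{J_{2N}}{2N}\Big|\le2\sqrt8\,\sigma^2m(s\sqrt N).
\]
Summing over $N=1,2,4,\dots,2^{p-1}$ yields
\begin{equation}\label{small}
\Big|J-\frac{J_{2^p}}{2^p}\Big|\le2\sqrt8\,\sigma^2\sum_{j=1}^pm(2^{-j/2}r)\le\frac{4\sqrt8}{\ln2}\,\sigma^2\int_0^r\frac{m(t)}tdt\le17\sigma^2\int_0^r\frac{m(t)}tdt.
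\end{equation}

\emph{Step 4: the scales between $r$ and $R$.} Now take $N=2^p$, so that $r^2/8\le N\sigma^2\le r^2/2$. We have
\[
J_N=\E\,\Gamma(X_0,X_N)+\E\,c(X_0;a',-b'),\qquad|\E\,c(X_0;a',-b')|\le\omega N\sigma^2.
\]
By \eqref{diff}, Lemma \ref{fill} applies to $V_k=X_{kN}$ with $D=4N\sigma^2$. Therefore
\[
\frac{|J_N|}{N\sigma^2}\le\omega+\frac{4\omega}\pi\Big(2+\ln\frac{8R^2}{r^2}\Big)\le\frac8\pi\,\omega\ln\frac Rr+7\omega.
\]
Together with \eqref{small}, this gives $|J|\le(L-\omega)\sigma^2$.
\end{proof}

\subsection{Lower Bounds}
Let $\LL(\omega,m,R)$ be the supremum of $\ell_R(F)$ over all Hilbert spaces and all monotone $F$ satisfying Assumptions 1, 2. Our lower bounds come from one family of periodic fields.

Fix integers $q\ge2$ and $N\ge1$, and real numbers $k_1,\dots,k_N$. Let $n=2N+1$, and index the coordinates of $\R^n$ by $\Z/n\Z$. Let $S$ be the skew circulant matrix with $S_{ii}=0$ and $S_{i,i\pm j}=\pm k_j$ for $1\le j\le N$. Its rows have Euclidean norm $\varrho:=(2\sum_jk_j^2)^{1/2}$. Diagonalizing $S$ in the Fourier basis, we see that
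\begin{equation}\label{symbol}
\varrho\le\|S\|\le2\max_{0\le\theta\le\pi}\Big|\sum_{j=1}^Nk_j\sin j\theta\Big|.
\end{equation}
Let $g$ be the convolution of $t\mapsto\operatorname{dist}(t,2\Z)$ with a smooth probability density that is supported in $(-\frac1{2q},\frac1{2q})$ and bounded by $2q$. Then $g$ is $2$-periodic and
\[
|g'|\le1,\qquad|g''|\le4q,\qquad\beta:=g(1)-g(0)\ge1-1/q.
\]
For $\epsilon>0$, define $G:\R^n\to\R^n$ by
\[
G_i(x):=\epsilon\,g'(x_i/\epsilon)\sum_jS_{ij}\,g(x_j/\epsilon).
\]
The Jacobian of $G$ is bounded, so $F:=\Lambda\,Id+G$ is strongly monotone for large $\Lambda$.

\begin{lemma}\label{family}
This operator satisfies
\[
\|W(x)\|\le\|S\|,\qquad\|W(x)-W(y)\|\le\frac{8q\varrho}{\epsilon}\|x-y\|.
\]
If $R\ge3q\epsilon\sqrt N$, then
\[
\ell_R(F)\ge\frac{4(q-1)^2}{q(q+1)}\sum_{j=1}^Nk_j.
\]
\end{lemma}
\begin{proof}
By scaling we may take $\epsilon=1$. Put $D_x:=\operatorname{diag}(g'(x_i))$. The matrix $DF(x)$ is the sum of a diagonal matrix and $D_xSD_x$, so $W(x)=D_xSD_x$. This gives the first bound. The second follows from
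\[
W(x)-W(y)=(D_x-D_y)SD_x+D_yS(D_x-D_y),
\]
because $(D_x-D_y)S$ and $S(D_x-D_y)$ have Frobenius norm at most $4q\varrho\|x-y\|$.

For the last claim, let $u:\R\to\R$ be continuous and affine between consecutive integers, with $u(j)=(-1)^j/(2q)$ for $1\le j\le q$ and $u(j)=0$ at the other integers. Its distributional second derivative has mass $u(j-1)-2u(j)+u(j+1)$ at $j$. Hence $u''=\mu_1-\mu_0$, where $\mu_1$ and $\mu_0$ are probability measures on the odd and the even integers of $[0,q+1]$, respectively. For $\chi\in C^{1,1}([0,q+1])$, integration by parts gives
\begin{equation}\label{zeta}
\Big|\int\chi\,d(\mu_1-\mu_0)\Big|\le\zeta\Lip(\chi'),\qquad\zeta:=\int|u|=\frac{q+1}{4q}.
\end{equation}

Note that $\ell_R(F)=\ell_R(G)$ and $[0,q+1]^n\subset\Omega_R$. Suppose that $G-\nabla f$ is $L$-Lipschitz continuous on $\Omega_R$. For a set $I$ of indices, let $\psi(I)$ be the mean of $f$ when the coordinates are independent, with law $\mu_1$ on $I$ and law $\mu_0$ outside $I$.

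Take $i\notin I$, and fix the coordinates other than $x_i$ in the supports of their laws. Then $g(x_j)=g(0)+\beta\mathbf 1_{\{j\in I\}}$ for $j\ne i$. The rows of $S$ sum to zero, so $G_i(x)=\beta g'(x_i)\sum_{j\in I}S_{ij}$. The function
\[
x_i\mapsto f(x)-\beta g(x_i)\sum_{j\in I}S_{ij}
\]
therefore has an $L$-Lipschitz continuous derivative. Applying \eqref{zeta} and averaging over the other coordinates, we get
\begin{equation}\label{flip}
\Big|\psi(I\cup\{i\})-\psi(I)-\beta^2\sum_{j\in I}S_{ij}\Big|\le\zeta L.
\end{equation}
Let $I_i:=\{i+1,\dots,i+N\}$. Since $I_i\cup\{i\}=I_{i-1}\cup\{i+N\}$, two applications of \eqref{flip} give
\[
\psi(I_{i-1})-\psi(I_i)\ge2\beta^2\sum_{j=1}^Nk_j-2\zeta L.
\]
The left side sums to zero over $i\in\Z/n\Z$. Hence $L\ge\beta^2\zeta^{-1}\sum_jk_j$, which implies the claim.
\end{proof}

A truncated Hilbert kernel now gives the exact leading constant.

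\begin{theorem}\label{sharp}
Let $m(t)=Mt$ and $\kappa:=MR/\omega\ge1$. Then
\[
\LL(\omega,m,R)\le\omega\Big(\frac8\pi\ln\kappa+16\Big).
\]
Conversely, there are absolute constants $C$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$,
\[
\LL(\omega,m,R)\ge\omega\Big(\frac8\pi\ln\kappa-C\ln\ln\kappa\Big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper} with $r=\omega/(7M)$, since $\frac8\pi\ln7+8+\frac{17}7<16$.

For the lower bound, let $\kappa$ be large and apply Lemma \ref{family} with
\[
q=\lceil\ln\kappa\rceil,\qquad\epsilon=\frac{8q\omega}M,\qquad N=\Big\lfloor\Big(\frac\kappa{24q^2}\Big)^2\Big\rfloor,\qquad k_j=\frac\omega{\pi j}\Big(1-\frac j{N+1}\Big).
\]
The sum $2\sum_jk_j\sin j\theta$ is a Fej\'er mean of the function $\omega(\pi-\theta)/\pi$ on $(0,2\pi)$, so its absolute value is at most $\omega$. By \eqref{symbol}, $\varrho\le\|S\|\le\omega$, and Assumptions 1, 2 hold. Moreover $R/\epsilon=\kappa/(8q)\ge3q\sqrt N$. Hence
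\[
\ell_R(F)\ge4\Big(1-\frac3q\Big)\frac\omega\pi(\ln N-1).
\]
As $\ln N=2\ln\kappa-O(\ln\ln\kappa)$, the proof is complete.
\end{proof}

We turn to a general modulus. Under Assumption 1, one may replace $m$ by $\min\{m,2\omega\}$, so the restriction in the next theorem loses nothing.

\begin{theorem}\label{dini}
For every modulus $m\le2\omega$ and every $R>0$,
\[
\frac1{31}\Big(\omega+\int_0^R\frac{m(t)}tdt\Big)\le\LL(\omega,m,R)\le17\Big(\omega+\int_0^R\frac{m(t)}tdt\Big).
\]
In particular, a dimension-free bound exists if and only if the integral converges.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper} with $r=R$. Write $\LL=\LL(\omega,m,R)$. A skew linear map of norm $\omega$ shows that $\LL\ge\omega$.

Let $\nu$ be the positive measure on $(0,R]$ for which $\nu((t,R])$ is the right derivative of $m$ at $t\in(0,R)$. Then
\begin{equation}\label{rep}
\int\min\{t,\tau\}\,\nu(d\tau)=m(\min\{t,R\}),\qquad
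\int_0^R\frac{m(t)}tdt=\int\tau\Big(1+\ln\frac R\tau\Big)\nu(d\tau).
\end{equation}
Take $q=2$ and $\epsilon=R/(6\sqrt N)$. For $\tau>0$ and $1\le j\le N$, put $k^\tau_j=1/j$ if $j\ge\tau^2/\epsilon^2$, and $k_j^\tau=0$ otherwise.

For $0<\theta\le\pi$, the terms with $j\le2/\theta$ contribute at most $2$ to $|\sum_jk_j^\tau\sin j\theta|$. By Abel summation, the others contribute at most $\pi/2$. So $\|S\|\le8$ for this kernel. Also $\varrho\le2\epsilon/\tau$, because $\sum_{j\ge p}j^{-2}\le2/p$. By Lemma \ref{family}, the corresponding skew part $W^\tau$ satisfies
\[
\|W^\tau(x)\|\le8,\qquad\|W^\tau(x)-W^\tau(y)\|\le32\min\{1,\|x-y\|/\tau\}.
\]
Now use the kernel $k_j:=\frac1{32}\int\tau k_j^\tau\,\nu(d\tau)$. The skew part depends linearly on the kernel. Thus \eqref{rep} gives $\|W\|\le m(R)/4\le\omega$ and Assumption 2.

As $N\to\infty$, we have $\sum_jk_j^\tau\to2\ln^+(R/(6\tau))$, where $\ln^+=\max\{\ln,0\}$. Lemma \ref{family} and Fatou's lemma yield
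\[
\LL\ge\frac1{24}\int\tau\ln^+\frac R{6\tau}\,\nu(d\tau).
\]
By \eqref{rep}, it follows that
\[
\omega+\int_0^R\frac{m(t)}tdt\le\omega+(1+\ln6)\,m(R)+24\LL\le7\omega+24\LL\le31\LL.\qedhere
\]
\end{proof}

\begin{remark}
i) The factor $8/\pi$ remains optimal if an arbitrary linear map may be moved into $A$ together with the gradient. Its symmetric part is a gradient. Its skew part adds to $G_i$ a term independent of $x_i$, which does not affect \eqref{flip}.

ii) The lower bounds use spaces of growing dimension. We do not claim that they are attained in a fixed dimension.
\end{remark}

\subsection{Convergence of Tseng Algorithm}
We use the following result of \cite{LTPV}. If $B$ is $L$-Lipschitz continuous, $J_{\gamma A}$ is single-valued and everywhere defined, $A+B$ is maximally monotone and has a zero, and $\gamma L<1$, then the sequence $(x_k)$ in \eqref{tseng} converges weakly to a zero of $A+B$. After a translation we may start from $x_0=0$.

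\begin{theorem}\label{alg}
Let $F$ be monotone and satisfy Assumptions 1, 2, and let \eqref{main} have a solution $x^*$ with $\|x^*\|\le R/4$. Let $L<\infty$ and $f$ be as in Theorem \ref{upper}. Let $B$ be an $L$-Lipschitz continuous extension of $F-\nabla f$ to $H$, and put $A:=\partial\varphi+F-B$ and $\gamma:=1/(2L)$. Then \eqref{tseng} with $x_0=0$ is well defined, all $x_k,y_k$ lie in $\Omega_R$, and $y_k$ is the unique solution of the strongly convex problem
\begin{equation}\label{sub}
\min_{y\in\Omega_R}\ \varphi(y)+f(y)+\langle Bx_k,y\rangle+L\|y-x_k\|^2.
\end{equation}
The sequence $(x_k)$ converges weakly to a solution of \eqref{main}. If $\partial\varphi+F$ is $\alpha$-strongly monotone, then
\[
\|x_k-x^*\|^2\le\Big(1-\frac{3\alpha}{3L+4\alpha}\Big)^k\|x^*\|^2.
\]
\end{theorem}
\begin{proof}
The extension $B$ exists by Kirszbraun's theorem. Each of $A+B$ and $A+L\,Id$ is the sum of $\partial\varphi$ and a continuous monotone map defined on $H$, so both are maximally monotone \cite{BC}. Hence $Id+\gamma A=\frac12Id+\gamma(A+L\,Id)$ has a single-valued inverse defined on $H$. Weak convergence now follows from the quoted result.

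Take $\alpha=0$ if the sum is only monotone. From \eqref{tseng} we have $x_k-x_{k+1}\in\gamma(A+B)y_k$ and $\|x_{k+1}-y_k\|\le\frac12\|x_k-y_k\|$. As in \cite{LTPV,SS},
\begin{align*}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2+\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2-2\langle x_k-x_{k+1},y_k-x^*\rangle\\
&\le\|x_k-x^*\|^2-\frac34\|x_k-y_k\|^2-\frac\alpha L\|y_k-x^*\|^2.
\end{align*}
Thus $\|x_k\|\le R/2$ and $\|x_k-y_k\|\le R/(2\sqrt3)$, so both points lie in $\Omega_R$. On this ball $A=\partial\varphi+\nabla f$, and $f+\frac L2\|\cdot\|^2$ is convex because its gradient is monotone. This proves the statement about \eqref{sub}. Finally, the Cauchy--Schwarz inequality gives
\[
\frac34\|x_k-y_k\|^2+\frac\alpha L\|y_k-x^*\|^2\ge\frac{3\alpha}{3L+4\alpha}\|x_k-x^*\|^2,
\]
and the linear rate follows.
\end{proof}

\begin{remark}
Suppose that $W$ is $M$-Lipschitz continuous, $\kappa\ge1$ and $\alpha>0$. Then a point within distance $\varepsilon\le R/4$ of $x^*$ is reached after
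\[
O\Big(\Big(1+\frac\omega\alpha(1+\ln\kappa)\Big)\ln\frac R\varepsilon\Big)
\]
convex minimizations, however large the Lipschitz constant of $F$ is. This count does not include the cost of finding $f$, which our proof obtains from the Hahn--Banach theorem.
\end{remark}

\section{Examples}\label{sec4}
The following examples, all computed in closed form, show that the three classical decompositions do not give Theorem \ref{sharp}. The first also shows that the non-monotone splittings allowed in \cite{LTPV} are essential.

\begin{example}\label{ex1}
For $\Lambda\ge1$, consider on $\R^2$
\[
F(x)=\begin{bmatrix}\Lambda x_1+2\sin x_2\\[1mm] \Lambda^{-1}\int_0^{x_2}\cos^2t\,dt\end{bmatrix},\qquad
W(x)=\cos x_2\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The symmetric part of $DF$ is $\Lambda^{-1}vv^T$ with $v=(\Lambda,\cos x_2)^T$. So $F$ is monotone, and $\omega=M=1$. It is a gradient plus the $2$-Lipschitz continuous map $(2\sin x_2,0)^T$.

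Now suppose that $\nabla f$ and $F-\nabla f$ are both monotone on $\Omega_R$. Then $\nabla f$ is Lipschitz continuous and $0\preceq\nabla^2f\preceq\Lambda^{-1}vv^T$ almost everywhere. Hence $\nabla^2f$ vanishes on $v^\perp$. Since $v$ is the gradient of $z:=\Lambda x_1+\sin x_2$, locally $\nabla f=(p_1(z),p_2(z))^T$. Symmetry of the Hessian gives
\[
p_1'(z)\cos x_2=\Lambda p_2'(z)\qquad\text{for almost all }(z,x_2).
\]
This forces $p_1'=p_2'=0$. So $\nabla f$ is constant, that is, $F$ is acyclic in the sense of \cite{BW}. The remainder then has Lipschitz constant at least $\Lambda$.
\end{example}

\begin{example}\label{ex2}
For the same $F$, the radial potential $f=\Gamma(0,\cdot)$ leaves
\[
F(x)-\nabla f(x)=2\int_0^1tW(tx)x\,dt=\chi(x_2)\begin{bmatrix}x_2\\-x_1\end{bmatrix},\qquad\chi(s):=2\int_0^1t\cos(ts)\,dt.
\]
Here $\chi(0)=1$ and $\chi(2\pi)=0$. For $R\ge8$, comparing the points $(R/2,0)$ and $(R/2,2\pi)$ shows that the Lipschitz constant on $\Omega_R$ is at least $R/(4\pi)$.
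\end{example}

\begin{example}\label{ex3}
In $\R^n$, $n\ge2$, let $w=(0,1,\dots,1)^T/\sqrt{n-1}$ and $S=e_1w^T-we_1^T$. Consider
\[
F=\Lambda\,Id+G,\qquad G_i(x)=\sin x_i\sum_jS_{ij}\cos x_j,
\]
with $\Lambda$ large enough for monotonicity. As in Lemma \ref{family}, we may take $\omega=1$ and $M=2$. The field $G$ is periodic with mean zero, and $\operatorname{div}G=\sum_{i,j}S_{ij}\cos x_i\cos x_j=0$. The periodic Helmholtz decomposition therefore leaves all of $G$ in the forward operator, and $\partial_1G_1(0)=\sqrt{n-1}$. On the ball of radius $\pi\sqrt n$, which contains the period cell $(-\pi,\pi)^n$, Theorem \ref{sharp} gives a remainder with Lipschitz constant at most $\frac4\pi\ln n+21$.
\end{example}

\begin{table}[h]
\centering
\caption{Lipschitz constant of the forward operator}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
&Classical decomposition&Its constant&Theorem \ref{sharp}\\
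\midrule
Example \ref{ex1} ($R=1$)&both parts monotone&$\ge\Lambda$&$\le16$\\
Example \ref{ex2} ($R\ge8$)&radial potential&$\ge R/(4\pi)$&$\le\frac8\pi\ln R+16$\\
Example \ref{ex3} ($R=\pi\sqrt n$)&Helmholtz&$\ge\sqrt{n-1}$&$\le\frac4\pi\ln n+21$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
When any gradient may be moved into the backward step of Tseng algorithm, the least Lipschitz constant of the forward operator is governed by the skew part of the Jacobian alone. Over all dimensions, its worst case is $(\frac8\pi+o(1))\,\omega\ln(MR/\omega)$ for a Lipschitz continuous skew part, as $MR/\omega\to\infty$. For a general modulus, it is comparable to $\omega$ plus the Dini integral. We leave open whether a potential with these guarantees can be evaluated efficiently from values of $F$.

\end{document}
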